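# The Approximation Threshold of a 0-1 Multiple-Knapsack Problem with Bounded Weights and Large Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copies of $n$ categories of items are to be placed in $m$ knapsacks, with profits that depend on the knapsack, so that every category is placed at least once. Lien analyzed a heuristic for this problem when the weights are integers at most $k$ and every capacity is at least $qk$, where $q=\lceil n/m\rceil$. We determine how far its performance can be improved when $k$ is constant and $q$ is large. The answer is the root $\alpha=0.7680\ldots$ of $2(1-\alpha)=e^{-\alpha}$. For every fixed $k$ and $\epsilon>0$, a randomized polynomial-time algorithm obtains $\alpha-\epsilon$ of the maximum-profit in expectation once $q$ is large enough. Conversely, for every $\epsilon>0$ there is a constant $k$ such that the ratio $\alpha+\epsilon$ is NP-hard for every $q\ge k$. If each knapsack has room for $s\ge1$ further items, the best worst-case relative error in polynomial time is $\Theta(1/s)$, unless P = NP.

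**INDEX TERMS:** Multiple knapsack problem, file allocation, hardness of approximation, randomized rounding.

## 1. INTRODUCTION

This article concerns the following *0-1 multiple-knapsack problem*, which Lien [15] used as a model of file allocation. The data are positive integer capacities $c_1,\ldots,c_m$, positive integer weights $w_1,\ldots,w_n\le k$, and nonnegative rational profits $p_{\ell i}$. The task is to

$$\text{maximize}\quad \sum_{\ell=1}^m\sum_{i=1}^n p_{\ell i}x_{\ell i},\tag{1}$$

$$\text{subject to}\quad \sum_i w_ix_{\ell i}\le c_\ell\ \ \forall \ell,\qquad \sum_\ell x_{\ell i}\ge1\ \ \forall i,\qquad x_{\ell i}\in\{0,1\}.$$

An index $i$ is a *category* (a file), and its copies are *items*. A feasible solution is an *allocation*, and the optimal value is the *maximum-profit* $P^*$. Lien ensures feasibility by assuming

$$c_\ell\ge qk\ \ \forall\ell,\qquad q=\lceil n/m\rceil.\tag{2}$$

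His algorithm MK-HEUR places one item of each category arbitrarily and then fills the remaining space of each knapsack optimally. Let $P^*_\ell(c)$ be the best profit that knapsack $\ell$ could earn alone with capacity $c$. Theorem 4 of [15] bounds the error of MK-HEUR by each of

$$\sum_\ell P_\ell^*((q+1)k)\qquad\text{and}\qquad\sum_\ell\frac{(q+1)k}{c_\ell}P^*_\ell(c_\ell).\tag{3}$$

When $c_\ell=qk$, these bounds guarantee no positive fraction of $P^*$. One might expect a better algorithm to be nearly optimal for large $q$, because the items are then tiny and feasibility is never in doubt. We show that this is false and find the exact limit. Let $\alpha=0.7680\ldots$ be the positive root of

$$2(1-\alpha)=e^{-\alpha}.$$

Three conditions are examined.

**P1.** The bound $k$ is constant and (2) holds.

(a) For every $\epsilon>0$ there is a $k$ for which the ratio $\alpha+\epsilon$ is NP-hard, however large $q$ is (Theorem 1).

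(b) For every $k$ and $\epsilon>0$, the ratio $\alpha-\epsilon$ is attainable in expectation if the capacities are large enough in terms of $k$ and $\epsilon$ (Theorem 3).

**P2.** The bound $k$ is part of the input and (2) holds. Every ratio above $2/3$ is then NP-hard, even for large $q$ (Theorem 2).

**P3.** Every capacity is at least $(q+s)k$ for an integer $s\ge1$. The ratio $1-1/s$ is attainable (Theorem 4), and $1-\gamma/(s+1)$ is NP-hard for an absolute constant $\gamma>0$ (Theorem 1).

The closest well-studied problem is generalized assignment, in which an item is placed at most once and may be omitted. It is APX-hard [3] and has approximation ratios $1-1/e$ [10] and slightly better [9]. For small items its difficulty disappears, since the rounding of Shmoys and Tardos [17] exceeds each capacity by only one item. The same rounding gives profit at least $P^*$ in (1) if capacities may be exceeded by $k$. Such an excess is also allowed in the algorithm for metric data placement with unequal lengths [2]. Ghandeharizadeh, Irani and Lam [12] treat replicated small items, but with a constant number of bins and with omissions permitted. We know of no earlier determination of the approximability of (1) under (2) with all constraints respected.

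Section 2 contains the lower bounds. Section 3 gives the matching algorithm, Section 4 treats spare capacity, and Section 5 concludes. Randomized algorithms may toss coins of rational bias. We use the following notation.

- $W(S)$: the total weight of a set $S$.
- $r_\ell=\lfloor c_\ell/k\rfloor$: the number of arbitrary items that knapsack $\ell$ is sure to hold.
- $b_\ell=c_\ell-kr_\ell$: the remaining capacity.
- $z^+=\max(z,0)$.
- The number of *replicas* in a collection of items is the number of items minus the number of categories represented.

## 2. TO BOUND THE PERFORMANCE OF ALL POLYNOMIAL-TIME ALGORITHMS

A knapsack of capacity $qk$ that holds $k$ items of weight $k-1$ can hold $q+1$ items in all. With fewer such items it holds only $q$. A group of $k$ light items therefore pays for one replica, while an incomplete group pays for nothing. Explicit lower quotas are a known source of hardness [1, 14]. Here a similar effect comes from the requirement that every category be placed.

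### Basic Properties

We use the following consequence of the bounded-occurrence PCP theorem [7] and parallel repetition [16]. A *label cover* instance is a bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[a]\to[b]$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$ there are constants $a,b,d,d'$ such that, on graphs with degree $d$ throughout $U$ and $d'$ throughout $V$, it is NP-hard to distinguish two cases: all edges can be satisfied, or at most an $\eta$ fraction can.

The next lemma is essentially due to Feige [7]; see also [8]. We include a proof because we need sets of constant size together with a bound for every number of sets.

**Lemma 1.1:**
For every $0<\delta<1$ there are integers $k\ge4$ and $a\ge2$ with the following property. Given $m=at$ sets of size $k$ in a universe of $N=kt$ points, it is NP-hard to distinguish between

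(Y) some $t$ of the sets partition the universe;

(N) for every $j$, any $j$ or fewer sets cover at most $(1-e^{-j/t}+\delta)N$ points.

The number $t$ may be assumed to exceed any given constant.

**Proof:** Put $Z=\ln(1/\delta)$. Choose an integer $h\ge4$ with $(1-1/h)^{hz}\ge e^{-z}-\delta/3$ for $0\le z\le Z$. Put $K=3hZ/\delta$ and $\eta=\delta/(3h^2K^2)$. Take a label cover instance for this $\eta$, and let $t=|U|$. Taking disjoint copies makes $t$ as large as desired.

A point is a tuple $(v,u_1,\ldots,u_h,f)$, where $v\in V$, the $u_g$ are neighbors of $v$ with repetitions allowed, and $f:[b]\to[h]$. There is one set for each $(u,\lambda)\in U\times[a]$. It contains the point if $uv\in E$ and $u_{f(\pi_{uv}(\lambda))}=u$. Every set has size $k=d\,h^b(d')^{h-1}$, and there are $|V|(d')^hh^b=kt$ points.

If a labeling satisfies every edge, the $t$ corresponding sets cover all points. By counting, they form a partition.

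Now suppose that at most an $\eta$ fraction of the edges can be satisfied. Choose $zt$ sets. We may assume $z\le Z$, since otherwise (N) is trivial. Let $L_u$ be the list of labels chosen for $u$. Take a uniformly random point and put $B_g=\pi_{u_gv}(L_{u_g})$. Each $u_g$ is uniform on $U$, so the probability that some $|L_{u_g}|$ exceeds $K$ is at most $hZ/K=\delta/3$.

For $g\ne g'$, let $\rho$ be the probability that both lists have size at most $K$ and $B_g\cap B_{g'}\ne\varnothing$. Label each $u$ by a random member of its list. Independently, label each $v$ by projecting a random member of the list of a random neighbor. Empty lists give arbitrary labels. This satisfies an expected fraction at least $\rho/K^2$ of the edges, so $\rho\le K^2\eta$. Hence the $B_g$ are pairwise disjoint except with probability $2\delta/3$.

When they are disjoint, the probability over $f$ that the point is uncovered is
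$$(1-1/h)^{\sum_g|B_g|}\ge(1-1/h)^{\sum_g|L_{u_g}|}.$$
By Jensen's inequality, the unconditional mean of the right side is at least $(1-1/h)^{hz}$. The uncovered fraction is therefore at least $e^{-z}-\delta$. □

### Knapsacks with Weight-bounded Items

As in the facility location bound of Guha and Khuller [13], the proof below lets a solution choose how many sets to use, and then selects the least favorable price.

**Theorem 1:**
Consider the instances of (1) with $n=qm$, all weights in $\{k-1,k\}$, and all capacities equal to $(q+s)k$.

(a) For every $\epsilon>0$ there is a $k$ such that, for $s=0$ and every fixed integer $q\ge k$, it is NP-hard to guarantee profit $(\alpha+\epsilon)P^*$.

(b) There are constants $k$ and $\gamma>0$ such that, for all fixed integers $q\ge k$ and $s\ge0$, it is NP-hard to guarantee profit $\left(1-\frac{\gamma}{s+1}\right)P^*$.

**Proof:** Take sets $S_1,\ldots,S_m$ from Lemma 1.1, with $t\ge(s+1)/\delta$. Fix a rational $\beta\in[1/2,1)$ and put $H=\beta k\ge2$. Create one knapsack for each set, and the following categories:

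- $N$ *point* categories of weight $k-1$, with profit 1 in knapsack $\ell$ if the point lies in $S_\ell$, and profit 0 otherwise;
- $s+1$ *bonus* categories of weight $k$, with profit $H$ in every knapsack;
- $qm-N-s-1$ *filler* categories of weight $k$ and profit 0.

*Case (Y).* Put the first $s$ bonus categories in every knapsack. Each of the $t$ knapsacks of the partition also receives its $k$ points and the last bonus category, which together weigh $k^2$. There remains room for $t(q-k)+(m-t)q=qm-N$ fillers. Thus

$$P^*\ge Hsm+(1+\beta)N.\tag{4}$$

*Case (N).* Consider any allocation. Suppose that knapsack $\ell$ holds $n_\ell$ items, of which $g_\ell$ are point items. Its weight is $kn_\ell-g_\ell$, so
$$n_\ell\le q+s+\lfloor g_\ell/k\rfloor.$$
Put $j=\sum_\ell\lfloor g_\ell/k\rfloor$ and $\rho=\sum_\ell g_\ell-N\ge0$. All $qm$ categories are placed, so there are at most $sm+j$ replicas, and $\rho$ of them are point items. The number of bonus items is therefore at most $s+1+sm+j-\rho$.

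At most $j$ knapsacks have $g_\ell\ge k$. Their profit from point items is at most $\rho$ plus the number of points covered by their sets. They hold at least $kj$ point items, so the other knapsacks hold at most $N+\rho-kj$. With $z=j/t$, the total profit is at most
$$H(s+1+sm+j-\rho)+\big[(1-e^{-z}+\delta)N+\rho\big]+\big[N+\rho-kj\big].$$
The coefficient of $\rho$ is $2-H\le0$, and $H(s+1)\le\delta N$. Hence

$$P^*\le Hsm+(\psi(\beta)+2\delta)N,\tag{5}$$

where
$$\psi(\beta)=\max_{z\ge0}\big(2-(1-\beta)z-e^{-z}\big)=1+\beta+(1-\beta)\ln(1-\beta).$$

(a) At $\beta=1-e^{-\alpha}=2\alpha-1$ we have $1+\beta=2\alpha$ and $\psi(\beta)=2\alpha^2$. Take a rational $\beta$ close to this value and a small $\delta$. For $s=0$, the ratio of (5) to (4) is then below $\alpha+\epsilon$.

(b) Take $\beta=1/2$ and $\delta=1/50$. The right sides of (4) and (5) differ by $(\tfrac12\ln2-0.04)N>0.3N$. The right side of (4) is $(sa+3)N/2\le a(s+1)N$. Thus $\gamma=0.3/a$ suffices. □

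Positive integer profits, as required in [15], are obtained by multiplying all profits by a suitable large integer and adding 1. The additions change the value of an allocation by at most $mn$, so the gaps remain.

**Corollary 1.1:**
There are constants $k$ and $\gamma'>0$ such that, for every fixed $q\ge k$, it is NP-hard under (2) to guarantee an error of at most $\gamma'$ times either bound in (3).

**Proof:** Use the instances of Theorem 1(b) with $s=0$. Both bounds are at most $2m(k+H)=3aN$, and the gap exceeds $0.3N$. □

### Knapsacks with Weight-unbounded Items

The algorithm of Section 3 keeps $k$ fixed. The next result shows that a small ratio $k/c_\ell$ would not be enough by itself.

**Theorem 2:**
If $k$ is given in binary as part of the input, every ratio above $2/3$ is NP-hard under (2). This holds even when $m=3$ and $q$ exceeds any given constant.

**Proof:** Given positive integers $a_1,\ldots,a_{2q}$ with sum $2k$, it is NP-hard to decide whether some $q$ of them have sum $k$ [11]. We may assume that $q\ge3$ and that $q$ exceeds any given constant. After adding the same large number to every $a_i$, we may also assume that $a_i<k$ and that every subset with sum $k$ has $q$ members.

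Take three knapsacks of capacity $qk$. Create $2q$ categories of weights $k-a_i$, and $q$ categories of weight $k$. One category of weight $k$ has profit 1 everywhere, and all other profits are 0.

A partition gives profit 3. Two knapsacks each take one half and a profitable item, and the third takes all categories of weight $k$.

Conversely, the categories have total weight $3qk-2k$. In an allocation of profit 3, every knapsack is therefore full and no other category is replicated. The sum of the $a_i$ in each knapsack is then a multiple of $k$. It cannot be $2k$, because the $2q$ items weigh $(2q-2)k>qk$. So it is $k$ in some knapsack, and a partition exists. Without a partition, $P^*\le2$. □

## 3. TO ATTAIN THE THRESHOLD WITH LARGE KNAPSACKS

In this section $k$ is constant, and (2) is replaced by the weaker condition

$$\sum_\ell r_\ell\ge n.\tag{6}$$

The algorithm samples about an $\alpha$ fraction of a fractional solution. Where two samples supply the first copy of the same category, one is exchanged for an unplaced category of equal weight. This loses some profit but preserves the dense packing. The unsampled space takes single items. In this way replicas keep about $\alpha$ of their profit, and first copies keep about $(1-e^{-\alpha})+(1-\alpha)=\alpha$.

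A category is *heavy* if its weight is $k$, and *light* otherwise. We need some further notation.

- $L$: the set of light categories.
- $n_w$: the number of categories of weight $w$.
- $T=\sum_\ell r_\ell-n_k$. By (6), $T\ge|L|$.
- $D_\ell(S)$: the least integer $D\ge0$ with $W(S\cap L)\le b_\ell+kD$.

A set $S$ fits in knapsack $\ell$ exactly when

$$D_\ell(S)+|S\setminus L|\le r_\ell.\tag{7}$$

We also use a *completion rule*. Suppose that sets $A_\ell$ fit in their knapsacks and satisfy $W(A_\ell)\le b_\ell+ke_\ell$ for integers $e_\ell$. Then knapsack $\ell$ has room for $(r_\ell-e_\ell)^+$ arbitrary items. The sets can thus be extended to an allocation if

$$\sum_\ell e_\ell+(\text{number of unplaced categories})\le T+n_k.\tag{8}$$

### Basic Properties

**Lemma 3.1:**
Given integers $h_\ell\ge0$ and $R\ge0$, one can find in polynomial time a most profitable placement of heavy items with at most $h_\ell$ items, of distinct categories, in knapsack $\ell$, and at most $R$ replicas in all. Categories may be omitted. Its profit is at least $\sum_\ell\sum_{i\notin L}p_{\ell i}z_{\ell i}$ whenever $0\le z_{\ell i}\le1$ and
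$$\sum_{i\notin L}z_{\ell i}\le h_\ell\ \ \forall\ell,\qquad\sum_{i\notin L}\Big(\sum_\ell z_{\ell i}-1\Big)^+\le R.$$

**Proof:** Join a source to each heavy category with capacity 1, and to a hub with capacity $R$. Join the hub to each heavy category with unlimited capacity. Join category $i$ to knapsack $\ell$ with capacity 1 and profit $p_{\ell i}$, and knapsack $\ell$ to a sink with capacity $h_\ell$. Integral flows describe exactly the permitted placements, and $z$ extends to a fractional flow. An integral flow of maximum profit can be found in polynomial time. □

**Lemma 3.2:**
If (6) holds and $T$ is bounded by a constant, an optimal allocation can be found in polynomial time.

**Proof:** Enumerate integers $0\le D_\ell\le r_\ell$ with $\sum_\ell D_\ell\le T$, together with a home knapsack for each light category. There are at most $(m+1)^{2T}$ choices.

For each $\ell$, find the most profitable subset of $L$ that has weight at most $b_\ell+kD_\ell$ and contains the categories whose home is $\ell$. There are at most $2^T$ subsets, and the choice is skipped if none qualifies. Add heavy items by Lemma 3.1, with $h_\ell=r_\ell-D_\ell$ and $R=T-\sum_\ell D_\ell$. If $e_\ell$ is $D_\ell$ plus the number of heavy items in knapsack $\ell$, then (8) holds, so the result can be completed.

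For the choice read from an optimal allocation, (7) shows that its light and heavy parts are candidates in the respective searches. The best result is therefore optimal. □

The next lemma adapts the swap rounding of Chekuri, Vondrák and Zenklusen [4, 5]. Its short exchanges come from the partial-sum argument familiar from proximity theorems [6].

**Lemma 3.3:**
Let $J$ be a set of objects with nonzero integer weights in $[-k,k]$. For each $\ell$, let a distribution on subsets of $J$ of weight at most $b_\ell$ be listed explicitly. In polynomial time one can sample independent sets $Y_1,\ldots,Y_m$ with the following properties.

(a) $W(Y_\ell)\le b_\ell$, and each object lies in $Y_\ell$ with the same probability as in the given distribution.

(b) Suppose that $g_j$ is a bounded function of $(\mathbf 1[j\in Y_\ell])_{\ell\le m}$ and of a random variable $\omega_j$, where the $\omega_j$ are independent of each other and of the sets. Then
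$$\operatorname{Var}\sum_j g_j\le2k\sum_j\operatorname{Var}g_j.$$

**Proof:**

(a.1) Let $W(A)\le W(B)$. Give each object of $B\setminus A$ its weight as a *value*, and each object of $A\setminus B$ the negative of its weight. The total value is nonnegative. We claim that $A\triangle B$ splits into parts of at most $2k$ objects, each of nonnegative value.

If the total is at least $k$, split off one positive object. If at most $2k$ objects remain, they form the last part. Otherwise the total lies in $[0,k-1]$ and there are more than $2k$ objects. List them by taking a positive object when the partial sum is at most 0, and a negative object, if one remains, when it is positive. A positive object is available when required, since the total is nonnegative. Once the negative objects run out, the sums rise to the total.

All partial sums thus lie in $\{1-k,\ldots,k\}$. Two of the first $2k+1$ coincide, which gives a part of value 0 with at most $2k$ objects. Repeating proves the claim.

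Any set obtained from $A$ by changing some parts to agree with $B$ has weight between $W(A)$ and $W(B)$.

(a.2) Take two sets $A,B$ of one distribution, with probabilities $\lambda,\mu>0$, and process the parts in turn. With probability $\lambda/(\lambda+\mu)$, change $B$ to agree with $A$ on the current part. Otherwise change $A$ to agree with $B$. At the end the sets coincide and are merged. Repeat until one set $Y_\ell$ remains, using independent coins for different $\ell$.

By (a.1), the weight bound is maintained. Let $\xi_{\ell j}$ be the total probability of the current sets of distribution $\ell$ that contain $j$. Each step changes $\xi_{\ell j}$ by an amount of conditional mean zero. This proves (a).

(b) Let $\bar g_j$ be the average of $g_j$ over $\omega_j$. Let $G_j$ be its multilinear extension, evaluated at $(\xi_{1j},\ldots,\xi_{mj})$. A step changes at most one argument of $G_j$, so $G_j$ is a martingale that ends at $\bar g_j$. A step changes at most $2k$ of the $G_j$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give
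$$\operatorname{Var}\sum_j\bar g_j=\sum_{\text{steps}}\mathbb E\Big(\sum_j\Delta G_j\Big)^2\le2k\sum_j\sum_{\text{steps}}\mathbb E(\Delta G_j)^2=2k\sum_j\operatorname{Var}\bar g_j.$$
Given the sets, the $g_j$ are independent, so their conditional variances add. The law of total variance completes the proof. □

### The Algorithm

Fix a rational $0<\delta\le1/20$ and a rational $\sigma\in[\alpha-\delta,\alpha]$. Put $\theta=1-\sigma-\delta>0$, and note that $(1-\sigma)^2\ge\delta$. Assume that $c_\ell\ge8k^2/\delta^4$ for all $\ell$.

Two cases are solved exactly. If some $c_\ell\ge nk$, that knapsack takes every category and the other knapsacks are optimized separately by dynamic programming. If $T<10^4k^7/\delta^4$, Lemma 3.2 applies. We exclude these cases from now on.

Define a fixed allocation $A^0$ as follows. List the categories with the light ones first. Give the first $r_1$ to knapsack 1, the next $r_2$ to knapsack 2, and so on. A knapsack with $j$ light items has $D_\ell\le j-\lfloor j/k\rfloor$. All knapsacks but at most one have $j=0$ or $j=r_\ell\ge k$. Hence

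$$\sum_\ell D_\ell(A^0_\ell)\le\Big(1-\frac1{2k}\Big)|L|+1\le\Big(1-\frac1{4k}\Big)T.\tag{9}$$

**Algorithm MK-ROUND**

**Step 1.** Find, for each knapsack, a distribution on the sets that fit, so that each category has at least one item in expectation and the expected profit is largest. This is a linear program of polynomial size: use one unit flow in the dynamic programming graph of each knapsack, and decompose the flows into paths.

Mix each distribution with $A^0_\ell$, giving $A_\ell^0$ weight $\delta$. Let $S_\ell$ denote a set with the mixed distribution, and put
$$u_{\ell i}=\Pr[i\in S_\ell],\qquad d=\sum_\ell\mathbb ED_\ell(S_\ell),\qquad R=\sum_{i\notin L}\Big(\sum_\ell u_{\ell i}-1\Big).$$
We have $\sum_\ell u_{\ell i}\ge1$ and $\sum_iw_iu_{\ell i}\le c_\ell$. Optimality of the linear program, (7) and (9) give

$$\sum_{\ell,i}p_{\ell i}u_{\ell i}\ge(1-\delta)P^*,\qquad d+R\le T-\frac{\delta T}{4k}.\tag{10}$$

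**Step 2.** Choose sets $B_\ell$ of heavy items by Lemma 3.1, with $h_\ell=\lceil\sigma\sum_{i\notin L}u_{\ell i}\rceil$ and at most $\lceil\sigma R\rceil$ replicas.

**Step 3.** Give knapsack $\ell$ its own $r_\ell$ *tokens*, each of weight $-k$. Consider the random set that is empty with probability $1-\sigma$, and otherwise consists of $S_\ell\cap L$ and the first $D_\ell(S_\ell)$ tokens. Its weight is at most $b_\ell$. Apply Lemma 3.3 to these distributions. Knapsack $\ell$ receives a set $X_\ell\subseteq L$ and $\tau_\ell\le r_\ell$ tokens, with
$$W(X_\ell)\le b_\ell+k\tau_\ell\le c_\ell.$$

**Step 4.** For each $i\in L$, obtain $y_{1i},\ldots,y_{mi}$ by cutting off the sequence $u_{1i},\ldots,u_{mi}$ when its sum reaches 1. Thus $\sum_\ell y_{\ell i}=1$ and $0\le y_{\ell i}\le u_{\ell i}$. Moreover, $y_{\ell i}\in\{0,u_{\ell i}\}$ except possibly at one index $o=o(i)$.

Independently *mark* each item $i\in X_\ell$ with probability $y_{\ell i}/u_{\ell i}$.

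**Step 5.** For $i\in L$, let $\mathcal E_i$ be the event that no item of category $i$ is marked. Let $\mathcal E'_i$ be the event that, in addition, $i\notin X_o$. Put
$$\phi_{oi}=\frac{\theta y_{oi}\mathbf 1[\mathcal E_i']}{\Pr\mathcal E_i'},\qquad\phi_{\ell i}=\frac{\theta y_{\ell i}\,(\mathbf 1[\mathcal E_i]-\phi_{oi})}{\Pr\mathcal E_i-\theta y_{oi}}\quad(\ell\ne o).$$
Using a fresh random choice for each category, *offer* $i$ to at most one knapsack, choosing $\ell$ with probability $\phi_{\ell i}$. Let $O_\ell$ be the set offered to knapsack $\ell$.

**Step 6.** Put $\Lambda_\ell=W(X_\ell)+W(O_\ell)+W(B_\ell)$. If $\Lambda_\ell\le c_\ell$, add $O_\ell$ and $B_\ell$ to knapsack $\ell$. Otherwise discard both, keeping $X_\ell$.

**Step 7.** In each category with marked items, keep a most profitable marked item and remove the other marked items. Each removal leaves a *hole* of that weight. Call a light category *idle* if it had neither a mark nor an offer. Match as many idle categories as possible to holes of equal weight. Place each matched category in the knapsack of its hole, unless it is already there.

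**Step 8.** Let $M_w$ and $F_w$ be the numbers of marks and offers of weight $w$ made in Steps 4 and 5. If

$$\sum_\ell\tau_\ell+\lceil\sigma R\rceil+\sum_{w<k}\max(F_w,\ n_w-M_w)\le T,\tag{11}$$

apply the completion rule and return the result. Otherwise return $A^0$. □

### Performance

**Lemma 3.4:**
Step 5 is well defined, $O_\ell\cap X_\ell=\varnothing$, and
$$\mathbb E\phi_{\ell i}=\theta y_{\ell i},\qquad0\le\phi_{\ell i}\le\theta y_{\ell i}/\delta.$$

**Proof:** We omit the index $i$. Independence between knapsacks gives
$$\Pr\mathcal E=\prod_\ell(1-\sigma y_\ell)\ge1-\sigma,$$
$$\Pr\mathcal E'=(1-\sigma u_o)\prod_{\ell\ne o}(1-\sigma y_\ell)\ge(1-\sigma)(1-\sigma+\sigma y_o)\ge\max(\theta y_o,\delta).$$
Thus $\phi_o\le\mathbf 1[\mathcal E']$ and $\phi_o\le\theta y_o/\delta$. The other denominator is at least $\delta+\theta(1-y_o)$. This gives the bounds for $\ell\ne o$, and also $\sum_\ell\phi_\ell\le\mathbf 1[\mathcal E]$. The expectations follow from the definitions.

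An offer to $o$ requires $i\notin X_o$. An offer to $\ell\ne o$ requires $y_\ell=u_\ell>0$. In that case an item $i\in X_\ell$ would have been marked, which $\mathcal E$ excludes. □

**Lemma 3.5:**

(a) MK-ROUND always returns an allocation.

(b) Condition (11) fails with probability at most $\delta^2/(9k)$.

**Proof:**

(a) The capacities hold after Step 6, and Step 7 increases no load. Let $e_\ell$ be $\tau_\ell$ plus the number of items added to knapsack $\ell$ in Step 6. Its load is then at most $b_\ell+ke_\ell$.

The number of heavy items placed, plus the number of heavy categories unplaced, is at most $n_k+\lceil\sigma R\rceil$.

For $w<k$, suppose that $G$ categories of weight $w$ have marks. There are $M_w-G$ holes and $n_w-G-F_w$ idle categories of this weight. So $(n_w-M_w-F_w)^+$ idle categories are unmatched. Every other unplaced category of weight $w$ had an offer that was discarded. The accepted offers and the unplaced categories of weight $w$ therefore number at most
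$$F_w+(n_w-M_w-F_w)^+=\max(F_w,\ n_w-M_w).$$
Adding these counts shows that (11) implies (8).

(b) The $2k-1$ variables $\sum_\ell\tau_\ell$, $M_w$ and $F_w$ have means $\sigma d$, $\sigma n_w$ and $\theta n_w$, all at most $T$. The contribution of one object to any of them is an indicator or a sum of independent indicators. By Lemma 3.3(b), each variable has variance at most $2kT$.

Put $\eta=\delta T/(16k^2)$. By Chebyshev's inequality, all of them lie within $\eta$ of their means, except with probability at most
$$\frac{4k^2T}{\eta^2}=\frac{1024k^6}{\delta^2T}\le\frac{\delta^2}{9k}.$$
When they do, (10) shows that the left side of (11) is at most
$$\sigma(d+R)+(1-\sigma)|L|+k\eta+1\le T-\frac{\sigma\delta T}{4k}+\frac{\delta T}{16k}+1\le T.$$
The last step uses $\sigma\ge1/2$ and $\delta T\ge16k$. □

**Theorem 3:**
Fix an integer $k$ and a rational $0<\delta\le1/20$. There is a randomized polynomial-time algorithm for the instances of (1) with
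$$w_i\le k\ \ \forall i,\qquad\sum_\ell\lfloor c_\ell/k\rfloor\ge n,\qquad c_\ell\ge8k^2/\delta^4\ \ \forall\ell$$
that always returns an allocation and has expected profit at least $(\alpha-4\delta)P^*$.

**Proof:** Outside the two exactly solved cases, use MK-ROUND. Let $\Pi$ be the total profit of the sets $B_\ell$, the sets $O_\ell$, the unmarked items of the sets $X_\ell$, and the marked items kept in Step 7. By Lemma 3.4, no item is counted twice. Let $\Gamma$ be the profit discarded in Step 6, and let $\mathcal F$ be the event that (11) fails. The profit returned is at least
$$\Pi-\Gamma-\Pi\,\mathbf 1[\mathcal F].$$
We estimate the three terms.

(i) *The mean of $\Pi$.* The vector $z=\sigma u$ satisfies the conditions of Lemma 3.1 in Step 2. Hence the heavy items earn at least $\sigma\sum_\ell\sum_{i\notin L}p_{\ell i}u_{\ell i}$.

Fix $i\in L$. Its unmarked items earn $\sigma\sum_\ell p_{\ell i}(u_{\ell i}-y_{\ell i})$ in expectation, and its offer earns $\theta\sum_\ell p_{\ell i}y_{\ell i}$.

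For $v\ge0$, let $Y(v)\le1$ be the sum of $y_{\ell i}$ over the $\ell$ with $p_{\ell i}>v$. A marked item of profit above $v$ exists with probability at least
$$1-e^{-\sigma Y(v)}\ge(1-e^{-\sigma})Y(v).$$
Integration over $v$ shows that the best marked item earns at least $(1-e^{-\sigma})\sum_\ell p_{\ell i}y_{\ell i}$ in expectation.

The function $2-\sigma-e^{-\sigma}$ decreases for $\sigma\ge0$ and equals $\alpha$ at $\sigma=\alpha$. Thus $\theta+1-e^{-\sigma}\ge\alpha-\delta$. Since also $\sigma\ge\alpha-\delta$, (10) gives

$$\mathbb E\Pi\ge(\alpha-\delta)(1-\delta)P^*\ge P^*/2.\tag{12}$$

(ii) *The discarded profit.* Since $y\le u$ and $\sigma+\theta=1-\delta$, we have $\mathbb E\Lambda_\ell\le(1-\delta)c_\ell+k$. The set $B_\ell$ is deterministic. A light category contributes at most $k$ to $\Lambda_\ell$, so the variance of its contribution is at most $k$ times the mean. Lemma 3.3(b) gives $\operatorname{Var}\Lambda_\ell\le2k^2c_\ell$. Therefore
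$$\Pr[\Lambda_\ell>c_\ell-k]\le\frac{2k^2c_\ell}{(\delta c_\ell-2k)^2}\le\frac{8k^2}{\delta^2c_\ell}\le\delta^2.$$
In particular, $B_\ell$ is discarded with probability at most $\delta^2$.

An offer of $i$ to $\ell$ is discarded only if the load without that offer exceeds $c_\ell-k$. This event has probability at most $\delta^2$. It is determined by the sampled sets, the marks, and the offers of the other categories. Given those data, the offer is made with probability $\phi_{\ell i}\le\theta y_{\ell i}/\delta$. It is thus made and discarded with probability at most $\delta\theta y_{\ell i}$. Summing over all items gives $\mathbb E\Gamma\le\delta\,\mathbb E\Pi$.

(iii) *The failure event.* Let $p_{\max}$ be the largest profit. By (6), any one item in any knapsack extends to an allocation. So $p_{\max}\le P^*\le2\mathbb E\Pi$.

The contribution $\Pi_i$ of a light category has two parts. The unmarked items give a sum of independent terms in $[0,p_{\max}]$. The kept mark or the offer gives one term in $[0,p_{\max}]$. Each part has variance at most $p_{\max}$ times its mean, so $\operatorname{Var}\Pi_i\le2p_{\max}\mathbb E\Pi_i$. By Lemma 3.3(b),
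$$\mathbb E\Pi^2\le(\mathbb E\Pi)^2+4kp_{\max}\mathbb E\Pi\le9k(\mathbb E\Pi)^2.$$
The Cauchy–Schwarz inequality and Lemma 3.5(b) now give $\mathbb E(\Pi\,\mathbf 1[\mathcal F])\le\delta\,\mathbb E\Pi$.

By (12), the expected profit is at least $(1-2\delta)(1-\delta)(\alpha-\delta)P^*\ge(\alpha-4\delta)P^*$. □

**Corollary 3.1:**
Call a ratio *attainable* if, for every fixed $k$, some randomized polynomial-time algorithm achieves it in expectation on all instances satisfying (2) with sufficiently large $q$. Unless NP = RP, the supremum of the attainable ratios is $\alpha$.

**Proof:** Condition (2) implies the hypotheses of Theorem 3 when $q\ge8k/\delta^4$. So every ratio below $\alpha$ is attainable.

An algorithm with expected ratio $\alpha+2\epsilon$ exceeds $(\alpha+\epsilon)P^*$ with probability at least $\epsilon$. On the instances of Theorem 1(a), it would distinguish (Y) from (N) with one-sided error. □

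## 4. A PERFORMANCE GUARANTEE FOR KNAPSACKS WITH SPARE CAPACITY

When $c_\ell=(q+s)k$, the coefficient in the second bound of (3) is $(q+1)/(q+s)$. It is small only if $s$ is much larger than $q$. A direct use of the rounding idea of Shmoys and Tardos [17] removes the dependence on $q$, and shows that Theorem 1(b) has the right order.

**Theorem 4:**
If $c_\ell\ge(q+s)k$ for all $\ell$, where $s\ge1$ is an integer, an allocation of profit at least $(1-1/s)P^*$ can be found in deterministic polynomial time. Here $k$ may be part of the input.

**Proof:** Let $u$ be an optimal solution of (1) with the relaxed constraints $0\le x_{\ell i}\le1$. Let $u^0$ place every category once, with at most $q$ items per knapsack. Put $z=(1-1/s)u+u^0/s$. Then $z$ covers every category and has profit at least $(1-1/s)P^*$. Its load on knapsack $\ell$ is at most
$$(1-1/s)c_\ell+qk/s\le c_\ell-k.$$

Number the categories so that $w_1\ge\cdots\ge w_n$, and put $w_{n+1}=0$. Consider the polytope
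$$0\le x_{\ell i}\le1,\qquad\sum_\ell x_{\ell i}\ge1\ \ \forall i,\qquad\sum_{i\le j}x_{\ell i}\le\Big\lceil\sum_{i\le j}z_{\ell i}\Big\rceil\ \ \forall\ell,j.$$
Its constraint sets form two laminar families, so its matrix is totally unimodular. The polytope contains $z$. An optimal vertex $x$ is therefore integral and at least as profitable as $z$. Finally,
$$\sum_iw_ix_{\ell i}=\sum_j(w_j-w_{j+1})\sum_{i\le j}x_{\ell i}\le\sum_iw_iz_{\ell i}+w_1\le c_\ell.$$
□

**Corollary 4.1:**
Unless P = NP, for every fixed integer $s\ge1$, the best worst-case relative error of a deterministic polynomial-time algorithm on instances with $c_\ell\ge(q+s)k$ lies between $\gamma/(s+1)$ and $1/s$.

**Proof:** Combine Theorems 1(b) and 4. □

## 5. CONCLUDING REMARKS

Under Lien's feasibility condition, with constant integer weights and large capacities, the approximation threshold of problem (1) is $\alpha=0.7680\ldots$, in the sense of Corollary 3.1. The lower bound needs only two weights and identical capacities, while the algorithm permits unequal capacities. Making the items small does not remove the loss. Spare room for $s$ items per knapsack reduces it to $\Theta(1/s)$.

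Several questions remain. The number $\alpha$ is the worst case over all constant $k$, and the threshold for a particular small $k$ may be larger. The exponent in the running time of Theorem 3 depends on $k$ and $\delta$ through Lemma 3.2. We have not determined the threshold for small $q$ or for unbounded $k$, nor the sharp constant in Corollary 4.1.

## REFERENCE

1. Arulselvan, A., Á. Cseh, M. Groß, D. F. Manlove, and J. Matuschke, "Matchings with Lower Quotas: Algorithms and Complexity," arXiv:1412.0325.
2. Baev, I., R. Rajaraman, and C. Swamy, "Approximation Algorithms for Data Placement Problems," *SIAM J. Computing*, vol. 38, 2008.
3. Chekuri, C. and S. Khanna, "A Polynomial Time Approximation Scheme for the Multiple Knapsack Problem," *SIAM J. Computing*, vol. 35, 2005.
4. Chekuri, C., J. Vondrák, and R. Zenklusen, "Dependent Randomized Rounding for Matroid Polytopes and Applications," arXiv:0909.4348.
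5. Chekuri, C., J. Vondrák, and R. Zenklusen, "Multi-budgeted Matchings and Matroid Intersection via Dependent Rounding," *Proc. SODA*, 2011.
6. Eisenbrand, F. and R. Weismantel, "Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma," *ACM Trans. Algorithms*, vol. 16, 2020.
7. Feige, U., "A Threshold of ln n for Approximating Set Cover," *JACM*, vol. 45, 1998.
8. Feige, U., L. Lovász, and P. Tetali, "Approximating Min Sum Set Cover," *Algorithmica*, vol. 40, 2004.
9. Feige, U. and J. Vondrák, "Approximation Algorithms for Allocation Problems: Improving the Factor of 1−1/e," *Proc. FOCS*, 2006.
10. Fleischer, L., M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight Approximation Algorithms for Maximum Separable Assignment Problems," *Math. of Operations Research*, vol. 36, 2011.
11. Garey, M. R. and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
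12. Ghandeharizadeh, S., S. Irani, and J. Lam, "The Subset Assignment Problem for Data Placement in Caches," arXiv:1609.08767.
13. Guha, S. and S. Khuller, "Greedy Strikes Back: Improved Facility Location Algorithms," *J. Algorithms*, vol. 31, 1999.
14. Krumke, S. O. and C. Thielen, "The Generalized Assignment Problem with Minimum Quantities," *European J. Operational Research*, vol. 228, 2013.
15. Lien, Y.-N., "Some Properties of 0-1 Knapsack Problems," Technical Report OSU-CISRC-2/87-TR6, The Ohio State University, 1987.
16. Raz, R., "A Parallel Repetition Theorem," *SIAM J. Computing*, vol. 27, 1998.
17. Shmoys, D. B. and É. Tardos, "An Approximation Algorithm for the Generalized Assignment Problem," *Mathematical Programming*, vol. 62, 1993.
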